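# COARSE LABELS FIX FINE BOUNDARIES: RIGIDITY IN LEARNING WITH MIXED-TYPE LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In learning with *mixed-type labels*, a few samples carry one of $K$ desired (fine) labels and many carry a coarser one. If no coarse criterion distinguishes two classes, it may seem that only fine labels can locate the boundary between them. We show that for linear classifiers this is often false, and we identify what decides it. Join two classes when they share a boundary that some criterion can see, and let $r$ count the nontrivial *parallel redrawings* of this graph. Given unlimited coarse data and $n$ fine labels, the local minimax error is asymptotically between $r/(45n)$ and $r/n$ when $r\ge1$, and exponentially small when $r=0$. For almost every classifier with $K\ge4$ nonempty classes in dimension $d\ge4$, a single well-chosen yes/no criterion determines every boundary, so one fine example per class suffices. A random grouping into $J$ coarse classes does the same, with a sharp worst-case threshold at $d=\log_JK+\log_J\log K$. We need no Gaussian features, no conditioning bound on the weights, and no invertibility of the label correspondence.

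## 1 INTRODUCTION

Federated learning lets institutions train one classifier on data that remain where they were collected. These institutions often annotate by different standards. FedMT (Anonymous, 2022) treats the case where one center has a few samples in the desired label space and the others have many samples in a smaller space. It links the two spaces by a correspondence matrix $Q$.

This matrix has more columns than rows, so the usual guarantee for loss correction does not apply. FedMT looks to the fine labels to supply what is missing. In its CIFAR100 experiment, the five subclasses of a superclass have identical columns, and the coarse label never changes across a boundary between them. We ask:

*How much of the desired classifier do the coarse labels leave undetermined, and how many fine labels does it take to learn the rest?*

**Problem Setting:** The fine label is given by a $K$-class linear classifier, such as the last layer over a fixed representation. The coarse label is drawn from it through an arbitrary $Q$. The label spaces need not be nested, and $K$ may far exceed the dimension $d$.

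Earlier identifiability arguments examine $Q$ at one input at a time, and so cannot separate equal columns. We use the fact that different boundaries share weight vectors. A visible boundary between classes $k$ and $l$ reveals the direction of $w_k-w_l$ but not its length. Recovering points from such directions is a problem in rigidity theory.

**Contributions:** *Statistically*, we determine the fine-label learning curve up to an absolute constant, for every $Q$, in terms of one integer (Theorem 3.3). *Geometrically*, we give a graph condition under which coarse labels determine the whole classifier up to class names, even if $Q$ is unknown (Theorem 3.4). *Combinatorially*, we classify all criteria in high dimension, show that one binary criterion always suffices, and locate the threshold for random criteria (Corollaries 3.5–3.7).

## 2 RELATED WORK

**Learning from coarse labels** Loss correction (Patrini et al., 2017) and the reduction of Fotakis et al. (2021) need $Q$ to be injective on label distributions. Singular matrices with distinct columns can be statistically easy but computationally hard (Diakonikolas et al., 2025). Equal columns are non-identifiable in an unrestricted model (Zhang et al., 2019). Under a shared-representation assumption, Robinson et al. (2020) obtain rates up to $1/n$ in the number of fine labels. Castelli & Cover (1995) obtain an exponential rate by assuming that the class distributions are identifiable without labels. We know of no earlier criterion for which of these rates coarse labels produce. Parameter-counting laws for learning curves go back to Amari (1993), and our upper bound uses the leave-one-out argument of Calafiore & Campi (2005).

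**Parallel rigidity** Parallel redrawings are studied by Whiteley (1996) and in the theory of indecomposable polytopes (Shephard, 1963; Kallay, 1982). Lemma A.1 below is classical in that literature. Piwek et al. (2023) describe the decision boundary of a difference of max-affine functions through bichromatic polytope edges. A learner has the added difficulty of not knowing which pair of classes produced a visible boundary. Using genericity to resolve such unlabeled measurements is an idea from distance geometry (Gortler et al., 2019).

## 3 METHODS

### 3.1 Preliminaries: Parallel Redrawings

Let $d,K\ge3$ and $W=(w_1,\dots,w_K)\in\mathbb R^{d\times K}$. For a graph $H$ on $[K]$, define

$$F_H(W)=\{U\in\mathbb R^{d\times K}:\ u_k-u_l\in\mathbb R\,(w_k-w_l)\text{ for all }kl\in H\}.$$

This space contains the *trivial* redrawings $\mathcal T(W)=\{(\lambda w_k+t)_k:\lambda\in\mathbb R,\ t\in\mathbb R^d\}$.

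**Definition 3.1** (Constructible graph). *A graph is constructible if its vertices can be ordered so that the first three or four form a cycle and every later vertex has at least two earlier neighbors.*

### 3.2 Problem Formulation

The fine label of $x$ is $h_W(x)=\arg\max_k\langle w_k,x\rangle$, with ties going to the smallest index. Only the direction of $x$ matters, so we let $x$ follow any law $P$ with a continuous positive density $p$ on the unit sphere.

The coarse label satisfies $\Pr(\tilde y=j\mid x)=Q_{j,h_W(x)}$. Several centers with different criteria are covered by including the center's identity in $\tilde y$. Classes with equal columns of $Q$ form a *group*. Write

$$q_W(x)=Qe_{h_W(x)},\qquad \rho(V,W)=P(h_V\ne h_W),\qquad \rho_Q(V,W)=P(q_V\ne q_W).$$

The learner receives $n$ fine and $N$ coarse samples, all independent. By *unlimited coarse data* we mean that it is told $P$ and $q_W$. Weights can be normalized to $\mathcal W=\{V:\sum_kv_k=0,\ \|V\|_F=1\}$.

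Call $W$ *regular* if every $w_k$ is a vertex of $\operatorname{conv}W$ and any $\min(K,d+1)$ of them are affinely independent. Call it *generic* if, in addition, its entries are algebraically independent over $\mathbb Q$. Almost every $W$ for which all $K$ classes occur is generic.

Let $\Gamma$ be the edge graph of $\operatorname{conv}W$. For regular $W$, the following facts are standard:

- The maximizers at any $x$ form a clique of $\Gamma$.
- For $kl\in\Gamma$, the *wall* $\Phi_{kl}$ on which both classes are maximal spans $(w_k-w_l)^\perp$. In its relative interior they are the only maximizers.
- Small perturbations of $W$ preserve regularity and $\Gamma$.

**Definition 3.2** (Visible graph and defect). *The visible graph $G$ has vertex set $[K]$ and contains the edges of $\Gamma$ that join different groups. The defect is $r=\dim F_G(W)-d-1$.*

### 3.3 Proposed Method

**Motivation** Take four classes grouped as $\{1,2\}$ and $\{3,4\}$. The coarse boundary reveals the direction of each term in

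$$(w_1-w_3)+(w_3-w_2)+(w_2-w_4)+(w_4-w_1)=0.$$

These directions have only one linear relation, so the four lengths are fixed up to a common factor. This gives the direction of $w_1-w_2$, although no coarse label changes across that boundary.

We analyze two estimators. Ties are broken by any measurable rule.

**Algorithm 1** (for $r=0$). Among all $V\in\mathcal W$ that classify the fine samples correctly, minimize the probability-projection loss $\sum_{i\le N}\|e_{\tilde y_i}-q_V(x_i)\|^2$ on the coarse samples.

**Algorithm 2** (for any $r$, with unlimited coarse data).

1. Choose $V^0\in\mathcal W$ that reproduces the coarse function almost everywhere and fits the first $m=\lceil\sqrt n\rceil$ fine samples.
2. With $G$ the visible graph of $V^0$, form $A=\{V\in F_G(V^0):\sum_kv_k=0,\ \langle V,V^0\rangle=1\}$.
3. Return the point of $A$ nearest to $V^0$ that satisfies $\langle v_{y_i}-v_k,x_i\rangle\ge0$ for all $k$ and all remaining fine samples. If $V^0$ is not regular or no such point exists, return $V^0$.

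### 3.4 Theoretical Analysis

For a ball $B\subset\mathcal W$ centered at $W$, let

$$R_n(B)=\inf_{\hat h}\ \sup_{V\in B}\ \mathbb E_V\,P(\hat h\ne h_V).$$

The infimum is over all learners, proper or not, with $n$ fine samples and unlimited coarse data.

**Theorem 3.3** (Fine-label learning curve). *Let $W\in\mathcal W$ be regular and let $Q$ be arbitrary.*

*(a) If $r=0$, there are $C,c>0$, depending on $W,P,Q$, such that for all $n$ and all $N\ge2$ Algorithm 1 satisfies*

$$\mathbb E\,\rho(\hat V,W)\le C\Big(\frac{\log N}{N}+e^{-cn}\Big).$$

*(b) If $r\ge1$, then for every sufficiently small ball $B$,*

$$\frac r{45}\le\liminf_{n\to\infty}nR_n(B)\le\limsup_{n\to\infty}nR_n(B)\le r.$$

*Algorithm 2 attains the upper bound without knowing $B$.*

The proof is in Appendix B. If $G$ is connected, a spanning tree gives $\dim F_G\le d+K-1$, so $r\le K-2$ in every dimension. For generic $W$, the defect depends only on $G$ and $d$ (Whiteley, 1996).

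The condition $r=0$ excludes nearby alternatives to $W$. The next theorem excludes distant ones too.

**Theorem 3.4** (Global identifiability). *Let $d\ge4$, let $W$ be generic, and let $G$ be constructible. Suppose $V\in\mathbb R^{d\times K}$ and a matrix $Q'$ satisfy $Q'e_{h_V(x)}=q_W(x)$ almost everywhere. Then, after permuting the columns of $V$, we have $v_k=\lambda w_k+t$ for some $\lambda>0$ and $t\in\mathbb R^d$.*

The proof is in Appendix C. When this conclusion holds, we say that the criterion *determines* $W$. Unlimited coarse data and one fine example from each class then recover $h_W$ exactly.

**Corollary 3.5** (All classes adjacent). *Let $W$ be regular with $\Gamma$ complete, as is automatic for $K\le d+1$. If the largest group has $s$ classes, then*

$$r=\begin{cases}dK-d-1,&s=K,\\ K-2,&s=K-1,\\ 0,&s\le K-2.\end{cases}$$

*In the last case $G$ is constructible.*

*Proof Sketch:* The graph $G$ is complete multipartite, and it is constructible unless it is empty or a star. Thus one-versus-rest is the only informative criterion that fails.

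**Corollary 3.6** (One binary criterion suffices). *For every regular $W$ with $K\ge4$, some split into two groups has $r=0$. If $d\ge4$ and $W$ is generic, some split into two groups determines $W$.*

*Proof Sketch:* For $d\ge4$, color the classes greedily along the facets of $\operatorname{conv}W$. For $d=3$, use a perfect matching of the facets.

**Corollary 3.7** (Threshold for random criteria). *Let $K>d\ge4$. Assign each class independently and uniformly to one of $J\ge2$ coarse classes.*

*(a) Every generic $W$ is determined with probability at least $1-KdJ^{2-d}$.*

*(b) Some generic $W$ has*

$$\Pr(r=0)\le\exp\Big(-\Big\lfloor\frac{K-d-1}{2d+1}\Big\rfloor\binom d2\frac{(J-1)^2}{J^{d+1}}\Big).$$

*Hence, for fixed $J$, the worst-case probability of determination tends to $1$ if $Kd/J^d\to0$ and to $0$ if $Kd/J^d\to\infty$.*

*Proof Sketch:* The obstruction is a class with at most one visible wall, and stacked polytopes produce such classes at the matching rate. Appendix D proves all three corollaries.

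## 4 A WORKED EXAMPLE

Table 1 evaluates Corollary 3.5 at the sizes of FedMT's benchmark: 100 classes and the 512 features of a ResNet18. The entries are consequences of our model, not measurements. The second and third rows show that the rank of $Q$ does not decide the outcome.

Table 1: Fine-label cost for $K=100$ and $d=512$, with unlimited coarse data.

| Coarse criterion | Rank of $Q$ | $r$ | Error for large $n$ |
|---|---|---|---|
| Uninformative | 1 | 50,687 | $\Theta(r/n)$ |
| One class versus the rest | 2 | 98 | $\Theta(r/n)$ |
| Two classes versus the rest | 2 | 0 | $e^{-\Omega(n)}$ |
| 20 superclasses | 20 | 0 | $e^{-\Omega(n)}$ |

## 5 CONCLUSION

For linear classifiers, what coarse labels leave undetermined locally is a space of parallel redrawings, and its dimension sets the cost in fine labels. That dimension can be zero even when the coarse label is one bit and $K$ is exponential in $d$.

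The results are statistical. We assume noiseless fine labels, no intercepts, and features that cover all directions. We do not claim that Algorithm 1 or the first step of Algorithm 2 is computationally efficient. The sample size at which the rates take effect depends on $W$, $P$ and $Q$.

## A GEOMETRIC LEMMAS

Throughout this appendix $W$ is regular.

**Lemma A.1.** *For $U\in F_H(W)$, write $u_k-u_l=\lambda_{kl}(w_k-w_l)$ on the edges of $H$. The ratios $\lambda_{kl}$ agree along any cycle of length three or four. If $H$ is constructible, then $F_H(W)=\mathcal T(W)$.*

*Proof.* The vertices of such a cycle are affinely independent. Up to scale, the only linear relation among its edge vectors is therefore that they sum to zero. This proves the first claim.

For the second, subtract a trivial redrawing so that $U$ vanishes on the initial cycle. If $U$ vanishes at two neighbors $a,b$ of $k$, then $u_k\in\mathbb R(w_k-w_a)\cap\mathbb R(w_k-w_b)=\{0\}$. Induction finishes the proof. ∎

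**Lemma A.2.** *If $K>d$, the classes can be ordered so that the first $d$ form a clique of $\Gamma$ and each later class has at least $d-1$ earlier neighbors. For every $K$, $F_\Gamma(W)=\mathcal T(W)$.*

*Proof.* For $K>d$, the polytope is simplicial of dimension $d$. List its facets so that each one after the first shares $d-1$ vertices with an earlier one. Order the vertices by first appearance. A facet after the first adds at most one vertex, which is adjacent to its other $d-1$ vertices. For $K\le d$, $\Gamma$ is complete. In both cases $\Gamma$ is constructible. ∎

For $e=kl\in\Gamma$, let $\mu_e$ be surface measure on $\Phi_e$ weighted by $p/\|w_k-w_l\|$. For $H\subseteq\Gamma$, put

$$L_{e,U}(z)=\langle u_k-u_l,z\rangle,\qquad \|U\|_H=\sum_{e\in H}\int|L_{e,U}|\,d\mu_e.$$

Since each wall spans its hyperplane, this seminorm has kernel $F_H(W)$. Let $H_2$ denote binary entropy in nats.

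**Lemma A.3.** *As $\varepsilon\downarrow0$, uniformly for $U,U'$ in a bounded set,*

$$\rho(W+\varepsilon U,W+\varepsilon U')=\varepsilon\|U-U'\|_\Gamma+o(\varepsilon).\tag{1}$$

*The same holds with $\rho_Q$ and $G$ in place of $\rho$ and $\Gamma$. If $U$ is bounded, random and independent of $x$, then the label $y=h_{W+\varepsilon U}(x)$ has conditional entropy*

$$\mathrm H(y\mid x)=\varepsilon\sum_{e\in\Gamma}\int\!\!\int_{\mathbb R}H_2\big(\Pr(L_{e,U}(z)>t)\big)\,dt\,d\mu_e(z)+o(\varepsilon).\tag{2}$$

*Proof.* Each score moves by at most $M\varepsilon$ for some fixed $M$. Discard the points where three scores of $W$ lie within $C\varepsilon$ of each other, with $C$ a large constant. These points lie within $O(\varepsilon)$ of finitely many subspaces of codimension two, so they have mass $O(\varepsilon^2)$.

At a remaining point, the label can depend on $U$ only if the top two classes $k,l$ satisfy $|t|\le2M$, where $t=\langle w_l-w_k,x\rangle/\varepsilon$. Let $z$ be the unit vector of $(w_k-w_l)^\perp$ nearest to $x$, so that $\|x-z\|=O(\varepsilon)$. For large $C$, the classes $k,l$ are the top two at $x$ exactly when they are the top two at $z$. In that case $e=kl\in\Gamma$ and $z\in\Phi_e$.

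In these coordinates $dP=(1+o(1))\,\varepsilon\,dt\,d\mu_e(z)$ uniformly. The label is $k$ when $t<L_{e,U}(z)+O(\varepsilon)$, and $l$ otherwise. Integrating over $t$ gives (1). Only the walls of $G$ contribute to $\rho_Q$. Dominated convergence gives (2). ∎

**Lemma A.4.** *$W$ has a convex neighborhood $O$ of regular matrices with the same $\Gamma$ such that, for $V,V'\in O$,*

$$\rho_Q(V,V')=0\iff V'\in F_G(V).$$

*Proof.* For each $kl\in G$, fix a small open cap around a relative interior point of $\Phi_{kl}$. Shrink $O$ so that, for all $V\in O$, classes $k,l$ beat all others on this cap and $(v_k-v_l)^\perp$ cuts it. If $\rho_Q(V,V')=0$, the two hyperplanes cut the cap identically and so coincide. Thus $V'\in F_G(V)$.

Conversely, let $V'\in F_G(V)$. Along the segment from $V$ to $V'$, the hyperplanes of the edges of $G$ do not move. Take $x$ on none of them. At each point of the segment, the maximizers at $x$ form a clique of $\Gamma$ containing no edge of $G$, so they lie in one group. That group is locally constant along the segment, hence constant. ∎

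**Lemma A.5.** *If $W,V_i\in\mathcal W$ and $\rho(V_i,W)\to0$, then $V_i\to W$.*

*Proof.* Since $\mathcal W$ is compact, it suffices to identify any subsequential limit $V$. Along a further subsequence, $h_{V_i}\to h_W$ almost everywhere. By continuity, $k$ maximizes the scores of $V$ on the whole closed region of class $k$ under $W$. Hence $\langle v_k-v_l,\cdot\rangle$ vanishes on every wall $\Phi_{kl}$, and $V\in F_\Gamma(W)=\mathcal T(W)$. Normalization leaves $V=\pm W$, and the maximizing property excludes $-W$. ∎

## B PROOF OF THEOREM 3.3

We use two standard facts.

- **(F1)** Fix a family of sets of finite VC dimension and $\eta>0$. The probability that $m$ samples miss some member of mass at least $\eta$ is at most $Ce^{-cm}$ (Blumer et al., 1989).
- **(F2)** Fix a VC-subgraph class of $[0,1]$-valued functions and a $[0,1]$-valued response. With probability at least $1-1/N$, every function's excess squared loss over the regression function is at most twice its empirical excess plus $C\log N/N$ (Györfi et al., 2002, Theorems 9.4 and 11.4).

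They apply to the sets $\{h_V\ne h_{V'}\}$ and to the coordinates of $q_V$, since these are built from $O(K^2)$ halfspaces.

**Part (a).** Every $V\in\mathcal W$ near $W$ is a positive multiple of $W+U$ for a small $U\in\mathcal T(W)^\perp$. As $r=0$, $\|\cdot\|_G$ is a norm on this subspace. Lemma A.3 therefore gives $\rho(V,W)\le C\rho_Q(V,W)$ on a neighborhood of $W$. By (F1) and Lemma A.5, $\hat V$ lies in that neighborhood except with probability $Ce^{-cn}$.

Since $W$ is feasible, the empirical excess loss of $\hat V$ is at most zero. Summing (F2) over the $J$ coordinates gives

$$\mathbb E_x\|q_{\hat V}-q_W\|^2\le C\log N/N$$

except with probability $J/N$. The left side is at least $\beta\rho_Q(\hat V,W)$, where $\beta>0$ is the least squared distance between unequal columns of $Q$. This proves (a).

**Part (b), upper bound.** Let the truth be $V^*\in B$, with $B$ small. By (F1), the triangle inequality for $\rho$, and Lemma A.5, $V^0$ lies in a prescribed small neighborhood of $W$ except with probability $Ce^{-cm}$. The constants are uniform over $B$. Condition on such a $V^0$.

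Lemma A.4 gives $V^*\in F_G(V^0)$, so $V^*/\langle V^*,V^0\rangle$ is feasible in step 3. The output is at least as close to $V^0$ as this point is. It therefore lies in $O$, and its ties have probability zero. Moreover $\dim A\le r$, because small perturbations cannot increase the dimension of a kernel.

Add an independent test sample to the $n-m$ remaining samples and solve step 3 with all of them. Each sample defines a convex subset of $A$. These subsets have no common point with the open ball of points strictly closer to $V^0$ than the optimum. By Helly's theorem, some subfamily of at most $r+1$ sets has empty intersection. It must include the ball, since the constraints are feasible.

So at most $r$ samples already force the optimum, which is unique, and deleting any other sample leaves it unchanged. If Algorithm 2 misclassifies the test sample, then almost surely deleting that sample changes the optimum. By exchangeability, the expected error is at most

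$$\frac r{n-m+1}+Ce^{-cm}=\frac{r+o(1)}n.$$

**Part (b), lower bound.** Let $Z=F_G(W)\cap\mathcal T(W)^\perp$, which has dimension $r$. By Lemma A.2, $\|\cdot\|_\Gamma$ is a norm on $Z$. Draw $U$ uniformly from its unit ball, whose volume we call $\omega$. Let the truth be $W+\varepsilon U$ with $\varepsilon=r/(3n)$. For large $n$ its normalization lies in $B$, and by Lemma A.4 the coarse data do not depend on $U$.

We first bound the information in one fine label. Each variable $L=L_{e,U}(z)$ is either zero or symmetric and log-concave. In the second case,

$$\Pr(L>t)=\tfrac12e^{-\varphi(t)}\quad(t\ge0),$$

with $\varphi$ convex and $\varphi(0)=0$. Convexity gives $\varphi(t)\le t\varphi'(t)$ wherever $\varphi$ is finite and differentiable. Integration by parts then gives $\int_0^\infty\varphi e^{-\varphi}\le\int_0^\infty e^{-\varphi}$. Using $H_2(s)\le s\log(e/s)$,

$$\int_{\mathbb R}H_2(\Pr(L>t))\,dt\le\int_0^\infty(1+\log2+\varphi)e^{-\varphi}\le(2+\log2)\,\mathbb E|L|.$$

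By (2) and $\|U\|_\Gamma\le1$, we get $\mathrm H(y\mid x)\le3\varepsilon$ for large $n$. Hence

$$I(U;\text{data})\le n\,\mathrm H(y\mid x)\le r.$$

Now let $\hat U\in Z$ be any estimator, with $D=\mathbb E\|U-\hat U\|_\Gamma$. Compare the law of $U-\hat U$ with the density proportional to $\exp(-r\|u\|_\Gamma/D)$, whose normalizing constant is $\omega\,r!\,(D/r)^r$. Writing $\mathfrak h$ for differential entropy,

$$\log\omega-r\le\mathfrak h(U\mid\text{data})\le\mathfrak h(U-\hat U)\le\log\big(\omega\,r!\,(D/r)^r\big)+r.$$

Since $r!\le r^r$, it follows that $D\ge e^{-2}$.

Finally, given any learner $\hat h$, choose $\hat U$ in the unit ball to minimize $P(\hat h\ne h_{W+\varepsilon\hat U})$. The triangle inequality and (1) give

$$\mathbb E\,P(\hat h\ne h_{W+\varepsilon U})\ge\frac{\varepsilon D}2-o(\varepsilon)\ge\frac r{6e^2n}-o(1/n).$$

As $6e^2<45$, the proof is complete. ∎

## C PROOF OF THEOREM 3.4

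**Step 1: matching walls.** For each $e=kl\in G$, choose $x_e$ in the relative interior of $\Phi_e$. Choose it to avoid every hyperplane $(v_i-v_j)^\perp$, with $v_i\ne v_j$, that differs from $(w_k-w_l)^\perp$.

The function $q_W$ is not almost everywhere constant near $x_e$, so neither is $h_V$. Hence two distinct vectors $v_i,v_j$ both maximize the score at $x_e$. Put $e'=\{i,j\}$. By the choice of $x_e$, the vector $v_i-v_j$ is parallel to $w_k-w_l$. Distinct pairs in $W$ have nonparallel differences, so $e\mapsto e'$ is injective.

**Step 2: $V$ inherits genericity.** For a configuration $X$ and $S\subseteq[K]$, consider all nonzero coordinates of all differences of columns of $X$ indexed by $S$. Let $\mathbb K(X,S)$ be the field generated over $\mathbb Q$ by their ratios. It is unchanged by translating or scaling $X$. Since $W$ is generic, $\mathbb K(W,[K])$ has transcendence degree $d(K-1)-1$.

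Let $\mathbb F$ be the field generated by the directions of the edges of $G$, meaning the coordinate ratios within each edge vector. The space $F_G(W)$ is defined by linear equations over $\mathbb F$, so it has a basis over $\mathbb F$. By Lemma A.1 it equals $\mathcal T(W)$. Thus some $(\lambda w_k+t)_k$ with $\lambda\ne0$ has all entries in $\mathbb F$. Together with Step 1, this gives

$$\mathbb K(W,[K])\subseteq\mathbb F\subseteq\mathbb K(V,[K]).$$

Take any spanning tree on $[K]$ and its edge vectors in $V$. Dividing their coordinates by one nonzero coordinate leaves $d(K-1)-1$ other ratios, and these generate $\mathbb K(V,[K])$. They must therefore be algebraically independent. Since every forest extends to a spanning tree, we obtain two consequences.

- **(i)** A forest with at most $d$ edges has linearly independent edge vectors in $V$.
- **(ii)** Let $|S|\ge2$. If a spanning tree on $S$ together with two further pairs is a forest, the directions of these pairs have transcendence degree $2(d-1)$ over $\mathbb K(V,S)$.

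**Step 3: the initial cycle.** Let the initial cycle of $G$ have edges $e_1,\dots,e_m$, where $m\in\{3,4\}$, and directed edge vectors $g_1,\dots,g_m$. These vectors are minimally dependent. By (i), the pairs $e'_i$ contain a cycle, and by minimality they form a single cycle of length $m$.

Traverse that cycle. Its edge vectors are multiples of the $g_i$, in some cyclic order, and they sum to zero. They therefore equal $\lambda g_i$ for a common $\lambda\neq0$. Reversing the traversal if necessary, we take $\lambda>0$.

At $x_{e_i}$, the endpoints of $e_i$ are the only maximizers for $W$, so $\langle g_{i-1},x_{e_i}\rangle>0$. The endpoints of $e_i'$ are maximizers for $V$, so the edge following $e'_i$ has nonpositive inner product with $x_{e_i}$. That edge is therefore not $e'_{i-1}$.

For $m=3$, this fixes the cyclic order. For $m=4$, each step advances the index by 1 or 2, and the four steps sum to a multiple of 4. The steps are thus all 1 or all 2, and the latter does not visit every edge. In both cases the cyclic orders agree. After relabeling, translating and positively scaling $V$, we have $V=W$ on the initial cycle.

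**Step 4: adding a class.** Suppose $V=W$ on an initial segment $S$ of the construction order. Let the next class $k$ have edges $e=ka$ and $f=kb$ in $G$, with $a,b\in S$.

Neither $e'$ nor $f'$ lies inside $S$, since distinct pairs in $W$ are not parallel. The directions of $e$ and $f$ have transcendence degree at most $d$ over $\mathbb K(W,S)=\mathbb K(V,S)$, because they involve only one new point $w_k$. As $d<2(d-1)$, (ii) shows that $e'$ and $f'$ close a cycle with a spanning tree on $S$. This forces

$$e'=\{k',a'\},\qquad f'=\{k',b'\},\qquad k'\notin S,\quad a',b'\in S.$$

At $x_e$, class $a$ has strictly the highest score within $S$, while $a'$ is a maximizer for $V$. Hence $a'=a$, and likewise $b'=b$. The point $v_{k'}$ now lies on the line through $w_a,w_k$ and on the line through $w_b,w_k$. So $v_{k'}=w_k$. Relabel $k'$ as $k$ and continue. ∎

## D PROOFS OF THE COROLLARIES

**Corollary 3.5.** If $s=K$, then $G$ has no edges and $\dim F_G=dK$. If $s=K-1$, then $G$ is a star and $\dim F_G=d+K-1$.

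Let $s\le K-2$. If there are at least three groups, start with a triangle on three different groups. If there are two groups, each has at least two classes, and we start with an alternating four-cycle. In either case every other class has at least two neighbors on the initial cycle. So $G$ is constructible, and $r=0$ by Lemma A.1. ∎

**Corollary 3.6.** Let $d\ge4$. If $K\le d$, take any split with at least two classes on each side and use Corollary 3.5. Otherwise use the order of Lemma A.2. Color the initial clique with at least two classes of each color, which makes its visible graph constructible. Each later class has at least three earlier neighbors, two of which share a color. Give it the other color. Then $G$ is constructible, and Lemma A.1 and Theorem 3.4 apply.

Let $d=3$. The facet-adjacency graph of $\operatorname{conv}W$ is cubic and bridgeless, so it has a perfect matching by Petersen's theorem. Merging matched triangles divides the sphere into quadrilaterals. The resulting graph is bipartite and contains every vertex. Use its bipartition as the criterion. By Lemma A.1, the ratios $\lambda_{kl}$ agree on each quadrilateral. Adjacent quadrilaterals share an edge, so the ratios agree everywhere and $r=0$. ∎

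**Corollary 3.7.** (a) Use the order of Lemma A.2. The initial clique has a constructible visible graph unless $d-1$ of its classes share a color. This has probability at most $dJ^{2-d}$.

For each later class, fix $d-1$ earlier neighbors. At least two of them lie in a group different from that of the class, unless $d-2$ of them share its color. This has probability at most $(d-1)J^{2-d}$. A union bound and Theorem 3.4 prove (a).

(b) To *stack* on a facet is to add a vertex just beyond it. The facet is replaced by $d$ new facets, and the new vertex has degree $d$. Start with a $d$-simplex and add $\lfloor(K-d-1)/(2d+1)\rfloor$ blocks, each built as follows.

1. Stack $a_1,\dots,a_d$ in turn, each on a facet that contains all the preceding $a_i$. Then $\{a_1,\dots,a_d\}$ is a facet.
2. Stack $a_0$ on this facet.
3. For each $i\in[d]$, stack a *tip* $b_i$ on the facet $\{a_0,\dots,a_d\}\setminus\{a_i\}$.

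Begin each block, and place each leftover vertex, on a facet that contains no tip. Such a facet always remains: stacking on a tip-free facet creates $d$ tip-free facets, and a block reuses only one of those created by its first step. Every tip therefore keeps exactly its $d$ original neighbors. Perturb the vertices to make $W$ generic, which preserves the face structure.

For $1\le i<j\le d$, consider the event that $a_i$ and $a_j$ differ in color from $a_0$, while $b_i$ and all the other $a_l$ agree with $a_0$. It has probability $(J-1)^2J^{-d-1}$. These $\binom d2$ events are disjoint, and different blocks are independent.

On any such event, $b_i$ has exactly one neighbor in $G$. Sliding $b_i$ along that edge is a nontrivial redrawing, so $r\ge1$. This proves the bound in (b).

When $r\ge1$, Lemmas A.3 and A.4 give infinitely many distinct classifiers with the same coarse function, so $W$ is not determined. Finally, $Kd/J^d\to\infty$ forces $K/d\to\infty$, because $J^d\ge d^2$ for $d\ge4$. For fixed $J$, the exponent in (b) then has order $-Kd/J^d$, which completes the proof of the threshold. ∎
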